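# Sharp Regret Exponents for Randomized Least-Squares Value Iteration with Drifting Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the noise of randomized least-squares value iteration (RLSVI) may change during an episode. We let the noise of clipped RLSVI follow a stationary autoregression with correlations $\rho_1,\dots,\rho_{m-1}$ within each episode. On tabular MDPs of bounded size, the worst-case regret over $K$ episodes has exponent exactly $\max\{1/2,1-1/\kappa\}$, where $\kappa=1+\sum_j(1-\rho_j)/(1+\rho_j)$. If the size may be polylogarithmic in $K$, the exponent becomes $1-1/m$ for any fixed correlations below one. Rescaling the same noise into a martingale restores $\sqrt K$ regret at every size.

## 1 Introduction

RLSVI explores by planning on randomly perturbed data (Osband et al., 2016b). Its worst-case analyses draw the perturbation once and keep it for the whole episode (Russo, 2019; Zanette et al., 2020; Agrawal et al., 2021; Xiong et al., 2022). Drawing it independently at every step is known to be inefficient. We study the range in between, where the noise drifts: how much memory must it keep?

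We work with C-RLSVI, the clipped algorithm for which Agrawal et al. (2021) give an $\tilde O(H^2S\sqrt{AT})$ regret bound. We keep their tuning and the marginal law of every sampled value function. Only the dependence between the samples used at different steps changes.

**Significance of Our Results**

- We find the exact regret exponent of every autoregressive schedule. If the noise is refreshed at each step with correlation $\rho$, then $\sqrt K$ regret on MDPs of bounded size survives if and only if $\rho\ge1-2/H$.
- This tolerance disappears in MDPs of polylogarithmic size. There, two refreshes of correlation $0.99$ can already cause regret $K^{2/3}$.
- Enlarging the noise by the factor $1/\rho_j$ at each refresh repairs this. In the last example, two increases of about one percent restore the $\tilde O(H^2S\sqrt{AT})$ rate.

**Related Works** The advice to commit to a sample goes back to Strens (2000). Osband et al. (2016a) and Russo et al. (2018) illustrate the failure of independent per-step sampling on chains. Xu et al. (2024) analyze independent resampling at rare random times in continuing environments. Autoregressive parameter noise was proposed for policy search by van Hoof et al. (2017). We know of no regret analysis of it for randomized value functions.

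Our proofs borrow several ideas. The optimism argument is from Russo (2019). The pessimistic value $\underline V$ is from Zanette et al. (2020) and Agrawal et al. (2021), and the use of convexity follows Abeille and Lazaric (2017). Comparing a power of regret with information is the method of Lattimore and György (2021). The number $\kappa$ is the capacity that governs high excursions of a Gaussian process (Adler et al., 2014). Lemma 7 is a relative of the inequality of Blakley and Roy (1965), and Lemma 9 quantifies the known noise sensitivity of Gaussian maxima (Chatterjee, 2014).

## 2 Preliminaries

**Markov Decision Processes** An episodic, time-inhomogeneous MDP $M$ has horizon $H$, $S$ states, initial state $s_1$ and rewards in $[0,1]$. The available actions may depend on the step and the state, and there are at most $A$ of them. A triple $x=(h,s,a)$ has mean reward $R_x$ and transition law $P_x$. There are $N\le HSA$ triples. We write $V_h^\pi$, $V_h^*$ and $Q_h^*$ for the usual value functions.

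**Regret** The agent plays policies $\pi^1,\dots,\pi^K$, for $T=KH$ steps in all. Set
$$g_k=V_1^*(s_1)-V_1^{\pi^k}(s_1),\qquad \mathrm{Reg}(K)=\sum_{k=1}^K g_k .$$
Let $\mathrm{gap}(M)$ be the smallest positive suboptimality at $s_1$ of a deterministic policy.

**Empirical MDP** Let $n^k(x)$ count the visits to $x$ before episode $k$. The estimates $\hat R_x$ and $\hat P_x$ are the observed reward total and transition counts, divided by $n^k(x)+1$.

## 3 C-RLSVI with Drifting Noise

Fix $\delta\in(0,1)$. The tuning of Agrawal et al. (2021) is
$$L=\log\frac{40SAT}{\delta},\quad \beta_k=H^3S\log(2HSAk),\quad \alpha_k=4\beta_kL,\quad \sigma_k(x)^2=\frac{\beta_k}{2(n^k(x)+1)}.$$
A triple is *clipped* if $n^k(x)\le\alpha_k$. For $z\in\mathbb R^N$, put $V^z_{H+1}=0$, $V_h^z(s)=\max_aQ_h^z(s,a)$ and
$$Q_h^z(s,a)=\begin{cases}H-h+1&\text{if $x$ is clipped},\\ \hat R_x+\langle\hat P_x,V^z_{h+1}\rangle+\sigma_k(x)z(x)&\text{otherwise.}\end{cases}\tag{1}$$
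Let $\pi^z$ be the greedy policy, with ties broken in a fixed order. C-RLSVI plays $\pi^z$ for one standard Gaussian $z$ per episode.

A *schedule* consists of steps $1=h_1<\dots<h_m\le H$, with $m\ge2$, and correlations $\rho_1,\dots,\rho_{m-1}\in[0,1)$. Block $j$ runs from step $h_j$ until the next block begins.

> **Algorithm 1.** In each episode:
> 1. Draw independent standard Gaussian vectors $z^1,\zeta^2,\dots,\zeta^m\in\mathbb R^N$.
> 2. Set $z^{j+1}=\rho_jz^j+\sqrt{1-\rho_j^2}\,\zeta^{j+1}$.
> 3. Follow $\pi^{z^j}$ during block $j$.

Every $z^j$ is standard Gaussian. In the regression form of RLSVI, step 2 amounts to applying the same autoregression to the prior sample and to each reward perturbation. The *effective number of draws* is
$$\kappa=1+\sum_{j=1}^{m-1}\frac{1-\rho_j}{1+\rho_j}\in(1,m].$$

## 4 Main Results

**Theorem 1 (Bounded size).** *Fix $H$ and a schedule.*

*(a) For all $S,A$ there is a constant $C_0$ such that, for every $K$ and every MDP $M$ of this size,*
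$$\mathbb E\,\mathrm{Reg}(K)\le L^{C_0}\min\Big\{K^{\max\{1/2,\,1-1/\kappa\}},\ \frac{K^{1-1/\kappa}}{\mathrm{gap}(M)}\Big\}.$$

*(b) For every $\varepsilon>0$ there is a deterministic MDP with $S=m+1$ and $A=2$, independent of $K$, on which $\mathrm{Reg}(K)\ge K^{1-1/\kappa-\varepsilon}$ with probability tending to one.*

Every algorithm has worst-case regret $\Omega(\sqrt K)$. So for $S\ge m+1$ and $A\ge2$, the worst-case exponent is exactly $\max\{1/2,1-1/\kappa\}$. The supremum of the exponents of individual MDPs is exactly $1-1/\kappa$. With correlation $\rho$ at every step, $\kappa\le2$ is equivalent to $\rho\ge1-2/H$.

**Theorem 2 (Growing size).**

*(a) For every schedule and every MDP,*
$$\mathbb E\,\mathrm{Reg}(K)=\tilde O\big(m^2H^{1+3/m}S^2A\,K^{1-1/m}+H^5S^2A\big).$$

*(b) Fix $m\ge2$ and $\bar\rho<1$, and let $H=2\lceil\log^5K\rceil$. For every schedule with $h_m\le H/2$ and all $\rho_j\le\bar\rho$, there is a deterministic MDP with $S=m+1$ and $A=(\log K)^{O(1)}$ on which $\mathrm{Reg}(K)\ge K^{1-1/m}$ with probability tending to one.*

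Thus, among bounds polynomial in $H,S,A$, the best exponent does not depend on the correlations.

**Theorem 3 (Rescaled noise).** *Suppose $\rho=\prod_j\rho_j>0$. If block $j$ uses $z^j/(\rho_1\cdots\rho_{j-1})$ in place of $z^j$, then on every MDP*
$$\mathbb E\,\mathrm{Reg}(K)=\tilde O\big(\rho^{-1}H^2S\sqrt{AT}+H^5S^2A\big).$$

**Comparison with Agrawal et al. (2021)** Their algorithm has one block. Theorem 3 extends their rate, in expectation, to noise that may change at every step. Each sample of Algorithm 1 is still optimistic with constant probability, so our lower bounds show that this property does not suffice once the noise drifts.

**Comparison with Osband et al. (2016a) and Russo et al. (2018)** In their chains, resampling delays the discovery of a distant reward. In ours, the optimal decision is made at the first step and is easy to find. Regret comes from repeatedly starting, and then abandoning, a trip to a worthless action. This changes the exponent of $K$ even at a fixed horizon.

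**Comparison with Xiong et al. (2022)** They reach the minimax rate $\tilde O(H\sqrt{SAT})$ using Bernstein-type noise and one seed shared by all triples. That is correlation within one value function, and their seed stays fixed during the episode. We study correlation between successive value functions.

## 5 Proof Outline

Complete proofs are in the appendix.

### 5.1 Regret as a Sum of Abandoned Plans

Besides the usual pessimism and estimation terms, refresh $j$ costs $V^{z^j}-V^{z^{j+1}}$ at the current state. With high probability this is at most $D_j=V^{z^j}-\underline V$, where $\underline V$ is the smallest value under bounded noise. If $D_j$ is large, the current plan would visit uncertain triples. The agent only learns about them if it carries the plan out.

### 5.2 Bounds on Abandoned Plans

By convexity, half of the noise vectors near $z^j$ have value at least $V^{z^j}$, so their plans are also informative. The later noise stays near $z^j$ with probability roughly $\exp(-(\kappa-1)\|z^j\|_2^2/2)$ or more. Hölder's inequality then gives Theorem 1(a).

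For Theorem 2(a), a dimension-free comparison of visitation probabilities replaces this volume argument. For Theorem 3, Jensen's inequality makes the expected refresh cost nonpositive.

### 5.3 Lower Bounds

We place a noisy, worthless *lure* behind $m$ exits of slowly decreasing value. Suppose the lure looks attractive at the first exit with probability $q$. It then looks attractive at all exits with probability about $q^\kappa$. For $q$ just below $K^{-1/\kappa}$, about $Kq$ trips begin, and only those forced by clipping are completed.

For Theorem 2(b), the lure is a sum of maxima of many Gaussians. One partial refresh makes its value almost independent of the past, so $q^m$ replaces $q^\kappa$.

## 6 Discussions and Conclusions

The cost of drifting noise is governed by $\kappa$ in small MDPs and by the number of refreshes in larger ones. Adding fresh noise without shrinking the old noise preserves $\sqrt K$ regret in both.

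The results are sharp in the exponent of $K$ for the tuning of Section 3. We do not claim that the dependence on $H,S,A$ is optimal. Other tunings, and noise processes that are not Markov, remain open.

## A Notations, Constants and Definitions

Write $\phi,\Phi$ for the standard normal density and distribution function, and $\mathbb E_k,\mathbb P_k$ for conditioning on the history before episode $k$. Until Appendix E, $C$ denotes absolute constants.

Let $\Lambda=\sqrt{8L}$ and $\mathcal B=[-\Lambda,\Lambda]^N$. In any episode,
$$\mathbb P(\text{some }z^j\notin\mathcal B)\le2H^2SAe^{-4L}\le1/(HK^4).\tag{2}$$
By backward induction, $V_h^z(s)$ is convex and nondecreasing in $z$. Its minimum over $\mathcal B$ is $\underline V_h(s)=V_h^{-\Lambda\mathbf 1}(s)$.

Within episode $k$, put $\sigma(x)=\sigma_k(x)$ on unclipped triples and $\sigma(x)=0$ on clipped ones. Then $\sigma<1/\Lambda$. Let $x_h$ be the triple played at step $h$. Let $\tau$ be the first step at which it is clipped, or $H+1$ if there is none. Define
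$$\Sigma=\sum_h\sigma(x_h),\qquad I_k=\mathbb E_k\sum_h\sigma(x_h)^2,\qquad W_h^\pi(s)=\mathbb E^\pi\Big[\sum_{l\ge h}\sigma(x_l)\,\Big|\,s_h=s\Big],$$
where $\mathbb E^\pi$ refers to the true MDP. Summing over the successive visits to each triple gives
$$\sum_k\mathbb P(\tau\le H)\le HSA(\alpha_K+1),\quad \sum_k\mathbb EI_k\le HSA\beta_KL,\quad \sum_k\mathbb E\Sigma\le\sqrt{2\beta_KHSAT}.\tag{3}$$

## B Concentration and Optimism

Put $\ell_k=\log(2HSAk)$. Let $\mathcal C_k$ be the event that every unclipped $x$, with $n=n^k(x)$, satisfies
$$|\hat R_x-R_x+\langle\hat P_x-P_x,V^*_{h+1}\rangle|\le3H\sqrt{\tfrac{\ell_k}{n+1}},\qquad |\hat R_x-R_x|+\|\hat P_x-P_x\|_1\le C\sqrt{\tfrac{S\ell_k}{n+1}}.$$
Hoeffding's inequality, with a union bound over $x$, $n\le k$ and sign vectors in $\{\pm1\}^S$, gives $\mathbb P(\mathcal C_k^c)\le k^{-2}$. Episodes in which $\mathcal C_k$ fails or the noise leaves $\mathcal B$ therefore contribute $O(H)$ to the expected regret. In Appendices B–D, statements about a single episode assume $\mathcal C_k$.

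**Lemma 4.** *The set $\mathcal O=\{z\in\mathcal B:V_1^z(s_1)\ge V_1^*(s_1)\}$ contains $5\cdot\mathbf 1$ and has standard Gaussian measure at least $10^{-7}$.*

*Proof.* Take $x=(h,s,\pi_h^*(s))$. If $x$ is clipped, then $(V_h^z-V_h^*)(s)\ge0$. Otherwise
$$(V_h^z-V_h^*)(s)\ge\sigma(x)\big(z(x)-5/\sqrt{HS}\big)+\langle\hat P_x,V^z_{h+1}-V^*_{h+1}\rangle.$$
Unrolling gives $(V_1^z-V_1^*)(s_1)\ge\sum_xv(x)(z(x)-5/\sqrt{HS})$. Here $v\ge0$ does not depend on $z$ and has at most $HS$ nonzero entries. Since $\Lambda>5$, the first claim follows. By Cauchy–Schwarz, the sum is at least $\langle v,z\rangle-5\|v\|_2$. So the measure of $\mathcal O$ is at least $\Phi(-5)-2HSAe^{-4L}\ge10^{-7}$. ∎

## C Regret Decomposition

**Lemma 5.** *Fix any vectors $z^1,\dots,z^m$, and let $\pi$ follow $\pi^{z^j}$ in block $j$. Put $\nu=\Lambda+\max_j\|z^j\|_\infty$ and*
$$\Xi=\sum_{j<m}\mathbf 1\{\tau\ge h_{j+1}\}\,\big(V^{z^j}_{h_{j+1}}-V^{z^{j+1}}_{h_{j+1}}\big)(s_{h_{j+1}}).$$
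*Then*
$$(V_1^{z^1}-V_1^\pi)(s_1)\le\mathbb E^\pi[H\mathbf 1\{\tau\le H\}+C\nu\Sigma+\Xi],\tag{4}$$
$$(V_1^{z^1}-\underline V_1)(s_1)\le\mathbb E^\pi[C\nu\Sigma+\Xi].\tag{5}$$
*Moreover, for all $y,h,s$,*
$$(V_h^y-\underline V_h)(s)\le C(\Lambda+\|y\|_\infty)W_h^{\pi^y}(s).\tag{6}$$

*Proof.* From (1), $|V_h^z|\le H(1+\|z\|_\infty/\Lambda)$. Hence at unclipped triples
$$|Q_h^z(s,a)-R_x-\langle P_x,V^z_{h+1}\rangle|\le C(\Lambda+\|z\|_\infty)\sigma(x).$$
Consider a step $h<\tau$ with current noise $z$. The action played is greedy for $z$, so
$$V_h^z(s_h)\le R_{x_h}+C\nu\sigma(x_h)+\langle P_{x_h},V^z_{h+1}\rangle,$$
$$(V_h^z-\underline V_h)(s_h)\le C\nu\sigma(x_h)+\langle P_{x_h},V^z_{h+1}-\underline V_{h+1}\rangle.$$
At $h=\tau\le H$, the two left sides are at most $H$ and $0$ respectively. Sum each inequality up to $\tau$. The changes of noise contribute $\Xi$, and rewards from $\tau$ on are nonnegative. This proves (4) and (5). The argument for (5), started at $(h,s)$ with constant noise $y$, proves (6). ∎

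Define $D_0=(V_1^*(s_1)-\underline V_1(s_1))_+$ and, for $1\le j<m$,
$$D_j=\mathbf 1\{z^j\in\mathcal B\}\,\big(V^{z^j}_{h_{j+1}}-\underline V_{h_{j+1}}\big)(s_{h_{j+1}}).$$
All of these lie in $[0,4H]$. When all the noise lies in $\mathcal B$, (4) gives
$$g_k\le\mathbb E^{\pi^k}\Big[H\mathbf 1\{\tau\le H\}+C\Lambda\Sigma+\sum_{j=0}^{m-1}D_j\Big].\tag{7}$$

## D Bounds on Individual Terms

### D.1 Proof of Theorem 1(a)

In this subsection, $C_0$ denotes constants depending on $H,S,A$ and the schedule. Since $L>4$, constant factors can be absorbed into $L^{C_0}$.

**Lemma 6.** *We have $D_0^2\le L^{C_0}I_k$ and, for $1\le j<m$,*
$$\mathbb E_k\big[D_j^2e^{-(\kappa-1)\|z^j\|_2^2/2}\big]\le L^{C_0}I_k.$$

*Proof.* Put $h=h_{j+1}$. Condition on $z^1,\dots,z^j$ and on the trajectory up to $s=s_h$, with $z=z^j\in\mathcal B$. Let $\mathcal N=z+[-1/\Lambda,1/\Lambda]^N$.

By convexity, for each $y\in\mathcal N$, at least one of $V_h^y(s)$ and $V_h^{2z-y}(s)$ is at least $V_h^z(s)$. By (6), $W_h^{\pi^y}(s)\ge D_j/(C\Lambda)$ on at least half of $\mathcal N$. There are at most $A^{HS}$ policies. So on some set $\mathcal E\subset\mathcal N$ of volume at least $L^{-C_0}$, the greedy policy is a single $\pi'$ with $W_h^{\pi'}(s)\ge D_j/(C\Lambda)$.

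For $y,y'\in\mathcal N$, we have $\|y'-\rho_iy\|_2^2\le(1-\rho_i)^2\|z\|_2^2+8N$. The transition density of refresh $i$ from $y$ to $y'$ is therefore at least
$$C_0^{-1}\exp\Big(-\frac{1-\rho_i}{1+\rho_i}\cdot\frac{\|z\|_2^2}{2}\Big).$$
Hence $z^{j+1},\dots,z^m$ all lie in $\mathcal E$ with conditional probability at least $L^{-C_0}e^{-(\kappa-1)\|z\|_2^2/2}$. On that event the agent follows $\pi'$ from $(h,s)$, and its expected sum of $\sigma^2$ is at least $W_h^{\pi'}(s)^2/H$. Taking expectations proves the second claim.

For the first claim, repeat the argument at $(1,s_1)$ with $z=5\cdot\mathbf 1$. Lemma 4 gives $D_0\le(V_1^z-\underline V_1)(s_1)$. The norm of $z$ is a constant, and the density of $z^1$ on $\mathcal N$ is at least $C_0^{-1}$. ∎

Let $t\in\{1,2\}$ and $p=\max\{\kappa,2/t\}$. For $j\ge1$, Hölder's inequality gives
$$\mathbb E_kD_j^t\le\Big(\mathbb E_k\big[D_j^{tp}e^{-(p-1)\|z^j\|_2^2/2}\big]\Big)^{1/p}\Big(\mathbb E\big[\mathbf 1\{z^j\in\mathcal B\}e^{\|z^j\|_2^2/2}\big]\Big)^{1-1/p}.$$
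The last expectation is at most $(2\Lambda)^N$. Since $tp\ge2$ and $p\ge\kappa$, Lemma 6 yields $\mathbb E_kD_j^t\le L^{C_0}I_k^{1/p}$. The same bound holds for $D_0^t$ and $\mathbb E_k\Sigma^t$, because $I_k\le H$ and $t/2\ge1/p$.

Raise (7) to the power $t$, take expectations and sum over $k$. Concavity and (3) give
$$\sum_k\mathbb Eg_k^t\le L^{C_0}K^{1-1/p}.$$
The case $t=1$ is the first bound. The case $t=2$ gives the second, since $g_k\le g_k^2/\mathrm{gap}(M)$. ∎

### D.2 Proof of Theorem 2(a)

Let $d(x)$ be the $\mathbb P_k$-probability that the agent visits $x$. Let $d^j(x)$ be the same probability for an agent that keeps $z^j$ from block $j$ onward.

**Lemma 7.** $d^j(x)\le mS^{1-1/m}d(x)^{1/m}$.

*Proof.* Let $\mathcal T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}\,\zeta)$. Under the Gaussian measure, $\mathbb E[f\,\mathcal T_\rho f]=\mathbb E(\mathcal T_{\sqrt\rho}f)^2\ge(\mathbb Ef)^2$. For $f\ge0$ and $f'=f\mathbf 1\{\mathcal T_\rho f<\lambda\}$, this gives $(\mathbb Ef')^2\le\mathbb E[f'\mathcal T_\rho f]\le\lambda\mathbb Ef'$. Thus
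$$\mathbb E[f\mathbf 1\{\mathcal T_\rho f<\lambda\}]\le\lambda.\tag{8}$$

Let $x$ lie in block $J$. If $J\le j$, then $d^j(x)=d(x)$, so assume $J>j$. Let $P_i^z(s,s')$ be the transition probability of $\pi^z$ across block $i$. Starting from state $s$ and noise $z$ at step $h_i$, let $c_i(s,z)$ be the probability of visiting $x$ with the noise frozen. Let $\psi_i(s,z)$ be that probability with refreshes. Then $c_J=\psi_J$, and
$$c_i(s,z)=\sum_{s'}P_i^z(s,s')c_{i+1}(s',z),\qquad \psi_i(s,z)=\sum_{s'}P_i^z(s,s')\,\mathcal T_{\rho_i}\psi_{i+1}(s',z).$$
For $\lambda\in(0,1]$, define $f_J=c_J$ and
$$f_i(s,z)=\sum_{s'}P_i^z(s,s')f_{i+1}(s',z)\,\mathbf 1\{\mathcal T_{\rho_i}f_{i+1}(s',z)\ge\lambda\}.$$
Since $f_i\le1$, backward induction gives $\psi_i\ge\lambda^{J-i}f_i$. Applying (8) to each $s'$ and each block gives $\mathbb E\max_s(c_j-f_j)(s,z^j)\le(m-1)S\lambda$. Evaluating at $(s_{h_j},z^j)$, we get
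$$d^j(x)\le(m-1)S\lambda+\lambda^{1-m}d(x).$$
Take $\lambda=(d(x)/S)^{1/m}$, or let $\lambda\to0$ if $d(x)=0$. ∎

By (6), $\mathbb E_kD_j\le C\Lambda\sum_xd^j(x)\sigma(x)$ for $j\ge1$. Averaging (6) over $y\in\mathcal O$ gives the same bound for $D_0$, with $d^1$. Since $\sigma\le1$ and $m\ge2$,
$$\sum_xd(x)^{1/m}\sigma(x)\le\sum_x\big(d(x)\sigma(x)^2\big)^{1/m}\le(HSA)^{1-1/m}I_k^{1/m}.$$
Combine this with Lemma 7 and (7), and sum over $k$ using (3). ∎

### D.3 Proof of Theorem 3

Apply Lemma 5 to the rescaled vectors, which have independent centered increments. The state $s_{h_{j+1}}$ and the event $\{\tau\ge h_{j+1}\}$ do not depend on the increment added at step $h_{j+1}$. Convexity and Jensen's inequality therefore give $\mathbb E_k[\Xi\mid z^1]\le0$.

Averaging (5) over $z^1\in\mathcal O$ gives $D_0\le C\,\mathbb E_k[\nu\Sigma]$. For $z^1\in\mathcal B$, we have $(V_1^*-V_1^{z^1})(s_1)\le D_0$. So (2) and (4) give
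$$\mathbb E_kg_k\le H\,\mathbb P_k(\tau\le H)+C\,\mathbb E_k[\nu\Sigma]+K^{-4}.$$
In terms of the unscaled vectors, $\rho\nu\le2\Lambda+(\max_j\|z^j\|_\infty-\Lambda)_+$. Gaussian tails and $\Sigma\le H$ then give $\rho\,\mathbb E_k[\nu\Sigma]\le2\Lambda\mathbb E_k\Sigma+1/K$. Sum over $k$ using (3). ∎

## E Lower Bounds

Here $K$ is sufficiently large, and constants $c,C$ may depend on the parameters held fixed as $K\to\infty$.

### E.1 The Chain

Take integers $r,B\ge1$ and reals $b,\Delta>0$. Put $t_j=h_j$ for $j<m$, and $t_m=H-r+1\ge h_m$. The MDP is deterministic, has states $0,\dots,m$, and starts at $0$.

- **Trunk.** At each step $h<t_m$, state $0$ has one action that stays at $0$ and pays nothing.
- **Lure.** At each step $h\ge t_m$, state $0$ has $B$ such actions.
- **Exits.** At step $t_j$, state $0$ also has an action, first in the tie-breaking order, that leads to state $j$. That state is absorbing and has one action. The triples along this path form exit $j$ and share a total reward $b_j/\Lambda$ equally, where $b_j=b-j\Delta$.

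Under (P0) below, all rewards lie in $[0,1]$, exit 1 is optimal, and passing it costs at least $\Delta/\Lambda$.

**From now on, all Q-values are multiplied by $\Lambda$.** An unclipped triple with count $n$ then has noise coefficient $\sqrt{\alpha_k/(n+1)}\le1$. We repeatedly use $H^2\Lambda/\alpha_1\le1/4$.

Let $a_k=\lfloor\alpha_k\rfloor+1$. If all lure counts equal $a_k$, the best lure action at $t_m$ has value
$$Z_j=\sqrt{\frac{\alpha_k}{a_k+1}}\ \sum_{i=0}^{r-1}\Big(\frac{a_k}{a_k+1}\Big)^i\max_{a\le B}z^j(t_m+i,0,a)\tag{9}$$
under noise $z^j$. We take (9) as the definition of $Z_j$ in every episode.

**Lemma 8.** *Let $H,B\le(\log K)^{O(1)}$ and $\eta=e^{-\sqrt{\log K}}$. Suppose there are $\Gamma$ and $q\ge K^{c-1}$, with $c>0$, such that for all $k\le K$:*

- *(P0) $\Delta\ge10$, $\ 4(m+1)\Delta\le\Gamma\le b\le r\Lambda$, and $\Phi(-\Gamma/(4\sqrt H))\le\eta$.*
- *(P1) $\mathbb P(Z_1>b)\ge q$.*
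- *(P2) $\mathbb P(\min_jZ_j>b-(m+1)\Delta)\le1/(KL)$.*
- *(P3) For each $j$ and each event $\mathcal E=\{Z_i>\theta_i\text{ for all }i<j\}$ with $\theta_i\in[-\infty,b+\Gamma]$, we have $\mathbb P(\mathcal E,\ Z_j>b-\Gamma)\le\eta\,\mathbb P(\mathcal E)+K^{-3}$.*

*Then $\mathrm{Reg}(K)\ge Kq\Delta/(7\Lambda)$ with probability $1-o(1)$.*

*Proof.* An episode is *free* if no lure triple is clipped, and *complete* if the agent enters the lure. Let $k^*$ be the first episode that is both free and complete, or whose noise leaves $\mathcal B$. Steps 1–4 show that $k^*>K$ with high probability.

**Step 1: lure counts.** At the start of each episode $k\le k^*$, all lure counts are at most $a_k$. This follows by induction. All lure layers have the same total count, so if one layer contains a clipped action, every layer does. For noise in $\mathcal B$, an unclipped lure action has value below $\Lambda(H-h+1)$. A complete episode that is not free therefore plays only clipped lure actions.

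Consequently, in a free episode $k\le k^*$, all lure counts equal $a_k$ and the trunk is unclipped. Steps 2–4 consider such an episode.

**Step 2: thresholds.** By (1), a Q-value is a maximum over paths of weighted sums of rewards and noise, stopped at the first clipped triple. The weights are products of factors $n/(n+1)$, so they lie in $[1-H/\alpha_1,1]$. At step $t_i$:

- Exit $i$ has a value $Y_i$. If the exit is clipped, $Y_i$ is a constant at least $b$. Otherwise $Y_i$ is Gaussian, with mean in $[b_i-1,b_i]$ and variance at most $H$.
- The best path into the lure has value $U_i+\omega_iZ_i$. Here $\omega_i$ is a weight, and $U_i$ is centered Gaussian trunk noise of variance at most $H$. We have $U_m=0$ and $\omega_m=1$.

So the agent at $(t_i,0)$ passes exit $i$ exactly when $Z_i>\theta_i$. The threshold is $\theta_i=-\infty$ if a path to a later exit beats $Y_i$, and $\theta_i=(Y_i-U_i)/\omega_i$ otherwise. The thresholds do not depend on the lure noise.

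Call an exit *settled* if its count is at least $n_*=\alpha_KH^2\Lambda^2$. For noise in $\mathcal B$, triples with such counts contribute total noise of magnitude at most $1$ to any path. If exit $m$ is settled, all trunk counts are also at least $n_*$.

Let $\mathcal R_j$ be the event of reaching $(t_j,0)$, and $\mathcal R_{m+1}$ that of completion. Let $\mathcal F$ be the event of taking an unsettled exit.

**Step 3: the lure is rarely attractive on arrival.** We use Harris's inequality: two increasing events of independent real random variables are nonnegatively correlated. Since $\rho_j\ge0$, each noise coordinate is a nondecreasing function of its independent innovations.

Let $\mathcal G=\{\min_iU_i\ge-\Gamma/2,\ Y_m\ge b-\Gamma/2\}$. By (P0), $\mathbb P_k(\mathcal G^c)\le C\eta$. The event $\mathcal G$ depends only on the noise of the trunk and of exit $m$. Both $\mathcal G$ and $\mathcal R_j$, for $j\le m$, are increasing in that noise. Conditioning on the other coordinates gives
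$$\mathbb P_k(\mathcal R_j\cap\mathcal G^c)\le C\eta\,\mathbb P_k(\mathcal R_j).\tag{10}$$

Now condition on all noise outside the lure, and suppose it satisfies $\mathcal G$ and is bounded by $\Lambda$. If $\theta_i\le b+\Gamma$ for all $i<j$, then (P3) applies with $\mathcal E=\mathcal R_j$.

Otherwise let $i<j$ be the first index with $\theta_i>b+\Gamma$. Exit $i$ is unsettled, since a settled exit has $\theta_i\le(b_i+1+\Gamma/2)/\omega_i\le b+\Gamma$. Hence $\mathcal R_i\setminus\mathcal R_{i+1}\subset\mathcal F$. By (P3) at index $i$, the conditional probabilities satisfy
$$\mathbb P(\mathcal R_j)\le\mathbb P(\mathcal R_{i+1})\le2\eta\,\mathbb P(\mathcal F)+2K^{-3}.$$
Combining the two cases with (2) and (10), we get
$$\mathbb P_k(\mathcal R_j,\ Z_j>b-\Gamma)\le C\eta\big(\mathbb P_k(\mathcal R_j)+\mathbb P_k(\mathcal F)\big)+CK^{-3}.\tag{11}$$

**Step 4: completions.** Suppose first that all exits are settled. For noise in $\mathcal B$, we have $Y_i\ge b_i-2$ and $U_i\le1$, and paths to later exits have value at most $b_{i+1}+1$. Passing exit $i$ then requires $Z_i>b_i-3$. By (P2), $\mathbb P_k(\mathcal R_{m+1})\le1/(KL)+K^{-4}$.

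Otherwise let $j$ be the last unsettled exit. Harris's inequality in the noise of exit $j$ gives $\mathbb P_k(\mathcal R_j,\ Y_j\ge b_j-1)\ge\mathbb P_k(\mathcal R_j)/2$. Suppose that, in addition, $Z_j\le b-\Gamma$ and the noise lies in $\mathcal B$. Then every alternative to exit $j$ has value at most $b_j-\Delta+1$, so the agent takes this exit. With (11), this gives
$$\mathbb P_k(\mathcal R_m)\le\mathbb P_k(\mathcal R_j)\le3\mathbb P_k(\mathcal F)+CK^{-3}.$$
On $\mathcal G$, completion requires $Z_m>b-\Gamma$. So (10) and (11) at index $m$ give
$$\mathbb P_k(\mathcal R_{m+1})\le C\eta\,\mathbb P_k(\mathcal F)+CK^{-3}.$$
The event $\mathcal F$ occurs at most $m(n_*+1)$ times, and $n_*$ is polylogarithmic in $K$. Summing over episodes,
$$\mathbb P(k^*\le K)\le1/L+C\eta(n_*+1)+CK^{-2}=o(1).$$

**Step 5: regret.** Consider any episode $k\le k^*$, free or not. For $z^1\in\mathcal B$, Step 1 shows that the lure has value at least $Z_1$, because clipping a lure triple only raises its value. A clipped trunk triple has value at least $b$. So if also $Z_1>b$, passing exit 1 has value at least $b-1$ plus centered Gaussian trunk noise.

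If exit 1 is unclipped, its value is at most $b-\Delta$ plus centered Gaussian noise. Both noises are independent of $Z_1$. Hence, with conditional probability at least $q/2-K^{-4}\ge q/3$, the agent either passes exit 1 or takes it while it is clipped. The latter happens at most $\alpha_K+1$ times. By binomial domination and Step 4, the agent passes exit 1 at least $Kq/7$ times with probability $1-o(1)$. ∎

### E.2 Proof of Theorem 1(b)

Take $r=B=1$. Then $Z_j=s_ky_j$, where $(y_j)$ is one coordinate of the noise, $s_k\le1$, and $s_k\to1$ uniformly in $k$. Put $\bar\rho=\max_j\rho_j$ and $b_*=1/(2\sqrt\kappa)$. For a small constant $\gamma>0$, set
$$\Delta=\gamma\Lambda,\qquad b=(b_*+(m+2)\gamma)\Lambda,\qquad \Gamma=(1-\bar\rho)b_*\Lambda/4.$$
The rewards do not depend on $K$. For fixed $v>0$, we have $\Phi(-v\Lambda)=K^{-4v^2+o(1)}$. This gives (P0), and gives (P1) with $q=K^{-4(b_*+(m+2)\gamma)^2-o(1)}$.

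For (P2), consider
$$y_1+\sum_{j<m}\frac{y_{j+1}-\rho_jy_j}{1+\rho_j}.$$
Its terms are independent, and its variance is $\kappa$. The coefficients of the $y_j$ sum to $\kappa$. They are nonnegative, because $1/(1+\rho_{j-1})\ge1/2\ge\rho_j/(1+\rho_j)$. Hence $\mathbb P(\min_jy_j>u)\le\Phi(-u\sqrt\kappa)$. Taking $u=(b_*+\gamma)\Lambda$ proves (P2).

For (P3), consider laws with density $f\phi$, where $f$ is log-concave. We use the following standard facts about this class (see Saumard and Wellner, 2014). It is preserved by conditioning on a half-line and by the autoregressive step. For a law in the class, the mean and mode differ by at most an absolute constant, and $\mathbb P(Y>\mathbb EY+v)\le e^{-v^2/2}$ for $v\ge0$.

Conditioning on $Y>\theta$ moves the mode to the larger of $\theta$ and the old mode. The autoregressive step multiplies the mean by $\rho_i$. By induction, $y_j$ given $\mathcal E$ belongs to the class and has mean at most $\bar\rho(b+\Gamma)/s_k+Cm$. This is below $(b-\Gamma)/s_k$ by at least $2\Gamma-Cm$. So $\mathbb P(Z_j>b-\Gamma\mid\mathcal E)\le K^{-c}\le\eta$, which is (P3).

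Lemma 8 gives regret at least $\gamma Kq/7$. Since $4b_*^2=1/\kappa$, a small enough $\gamma$ proves the theorem. ∎

### E.3 Proof of Theorem 2(b)

Take $r=H/2$, $\vartheta=(1-\bar\rho^2)/(1+\bar\rho^2)$ and $B=\lceil r^{5/\vartheta}\rceil$. Then $L\sim\log K$. Let $F=\Phi^B$, and let $X$ be a sum of $r$ independent variables with distribution function $F$.

**Lemma 9.** *There are copies $X_1,\dots,X_m$ of $X$ such that $X_j$ is a function of $z^1,\dots,z^j$, is independent of $z^1,\dots,z^{j-1}$, and*
$$\mathbb P\big(\max_j|Z_j-X_j|>CL^{3/2}\big)\le K^{-3}.$$

*Proof.* For noise in $\mathcal B$, $Z_j$ is within $1$ of the unweighted sum of the maxima in (9). Let $X_1$ be that sum for $z^1$.

For $j>1$, consider one layer. Let $y\in\mathbb R^B$ be its lure coordinates in $z^{j-1}$, and $G$ the maximum of its lure coordinates in $z^j$. Let $F_y$ be the distribution function of $G$ given $y$, which is continuous. Then $\tilde G=F^{-1}(F_y(G))$ has law $F$ and is independent of the earlier noise. Define $X_j$ by summing $\tilde G$ over the layers. For this quantile coupling,
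$$\mathbb E|G-\tilde G|=\mathbb E\int|F_y(t)-F(t)|\,dt\le\int\sqrt{\operatorname{Var}F_y(t)}\,dt.$$

We have $\mathbb EF_y(t)^2=\mathbb P(\xi\le t,\xi'\le t)^B$, where $\xi,\xi'$ are standard normals with correlation $\rho_{j-1}^2$. For $t\ge0$,
$$\mathbb P(\xi\le t,\xi'\le t)-\Phi(t)^2\le\mathbb P(\xi+\xi'>2t)\le\Phi(-t)e^{-\vartheta t^2/2}.$$
Since $B\Phi(-t)\Phi(t)^{B-1}\le1$, it follows that $\operatorname{Var}F_y(t)\le e^{-\vartheta t^2/2}$. Also $\operatorname{Var}F_y(t)\le\Phi(t)^B$ for every $t$. Use the first bound above $\sqrt{\log B}$ and the second below it. This gives $\mathbb E|G-\tilde G|\le CB^{-\vartheta/4}\le1/r$.

The errors $E_1,\dots,E_r$ of the layers, each of the form $|G-\tilde G|$, are independent. Each exceeds $2\Lambda$ with probability at most $4Be^{-4L}$. Using $e^v\le1+2v$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_i\min\{E_i/(2\Lambda),1\}\Big)\le e.$$
Hence $\mathbb P(\sum_iE_i>2\Lambda(4L+1))\le(4rB+1)e^{-4L}\le K^{-4}$. A union bound over $j$, together with (2), finishes the proof. ∎

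**Lemma 10.** *Let $\varsigma=\phi(2)\sqrt r/(2+2\sqrt{2\log B})$. If $\mathbb P(X>b')=\Phi(-u)$ and $0\le v\le u\le\sqrt{2L}$, then $\mathbb P(X>b'-\varsigma v)\le2\Phi(v-u)$.*

*Proof.* We have $F'(t)\le\min\{B\phi(t),\phi(t)/\Phi(-t)\}\le1+\sqrt{2\log B}$. Write $X=\sum_iF^{-1}(\Phi(\xi_i))$ with independent standard normals $\xi_i$. On $[-1,2]$, each summand has derivative at least $2\varsigma/\sqrt r$.

Except with probability $e^{-r/16}\le\Phi(-u)$, at least half of the $\xi_i$ lie in $[-1,1]$. In that case, adding $v/\sqrt r\le1$ to every $\xi_i$ raises $X$ by at least $\varsigma v$. This shift has Euclidean norm $v$. By the Neyman–Pearson lemma, it can raise a Gaussian probability from $\Phi(-u)$ to at most $\Phi(v-u)$. ∎

Set $q=K^{-1/m}/L$. Choose $u$ and $b'$ with $\mathbb P(X>b')=\Phi(-u)=2q$, so that $u\sim\sqrt{2L/m}$. Put
$$\Delta=\varsigma/\sqrt L,\qquad b=b'-\Delta,\qquad \Gamma=\varsigma u/4.$$
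Then $\Delta\asymp L^2/\sqrt{\log L}$, so the error in Lemma 9 is below $\Delta$. We check the hypotheses of Lemma 8.

- **(P1)** holds because $\mathbb P(Z_1>b)\ge2q-K^{-3}\ge q$.
- **(P2)** The $X_j$ are independent. Lemma 10 with $v=(m+3)/\sqrt L$ bounds the probability by $(Cq)^m+K^{-3}\le1/(KL)$.
- **(P3)** The variable $X_j$ is independent of $\mathcal E$, and $\mathbb P(X>b-\Gamma-\Delta)\le2\Phi(-u/2)\le\eta$.
- **(P0)** The last bound and $\mathbb P(X>0)\ge1/2$ give $b\ge\Gamma$. Since $\mathbb P(X>r\Lambda)\le K^{-4}$, we have $b\le r\Lambda$. Finally, $\Gamma/\Delta\to\infty$ and $\Gamma^2/H\asymp L/\log L$.

Lemma 8 now gives
$$\mathrm{Reg}(K)\ge K^{1-1/m}\,\frac{\Delta}{7L\Lambda}\ge K^{1-1/m}$$
with probability $1-o(1)$. ∎
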